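\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\muc}{\mu_{\rm c}}
\newcommand{\mus}{\mu_{\rm s}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\spn}{span}

\title{Persistent Sequential Extremality\\
and Lower Bounds for Generic Transversality}
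\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential extremal principle of Cuong and Kruger gives a dual necessary
condition for extremality of sets along sequences. We ask when this condition,
or any sharper one, fails for generic data. One set in $\R^m$, $m\ge3$, is kept
fixed, and the others are moved by maps $x\mapsto Ax+a$, where $a$ is arbitrary
and $A$ lies in a linear space $\M$ of matrices containing the identity.
For closed convex sets there is a dichotomy: either almost every such
perturbation of every finite collection is transversal at all sequences, or a
single pair of sets stays sequentially extremal under every invertible one.
The least dimension of $\M$ for which the first alternative holds equals the
least $\ell$ admitting a nonsingular bilinear map $\R^m\times\R^m\to\R^\ell$.
For closed semialgebraic sets we prove a lower bound of the same kind, using
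convex semialgebraic examples, and the upper bound $2m-3$.
Both least dimensions are $2m-O(\log m)$. We find them exactly for $3\le m\le9$
and for $m=2^j+1$; in the latter case they are $2m-2$ and $2m-3$, respectively.
\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 90C31; 14P10; 15A63

\section{Introduction}

We study the limits of the \emph{sequential extremal principle} of Cuong and
Kruger \cite{CK}, which carries the extremal principle \cite{KM,MS} over to sets
approaching one another along possibly unbounded sequences.
A necessary condition is informative when typical data violate it.
Our aim is to find how many perturbation parameters it takes for typical data to
violate the conclusion of this principle, or of any improvement of it.

All collections below consist of $n\ge2$ nonempty subsets of the Euclidean space
$\R^m$. The open unit ball is denoted by $\B$.
The next two properties come from \cite[Definitions~2.1 and 3.9]{CK}; we use the
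maximum norm on $(\R^m)^n$.

\begin{definition}[Sequential extremality and transversality]\label{D1}
A collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item
\emph{extremal} at sequences $\{x_i^k\}\subset\Omega_i$ $(i=1,\ldots,n)$, with
radius $\rho\in(0,+\infty]$, if $\diam\{x_1^k,\ldots,x_n^k\}\to0$ and each
$\eps>0$ admits a $k>1/\eps$ and $b_1,\ldots,b_n\in\eps\B$ with
\[
\bigcap_{i=1}^n(\Omega_i-x_i^k-b_i)\cap(\rho\B)=\emptyset;
\]
\item
\emph{transversal} at a sequence $\{x^k\}\subset\R^m$ if, for some
$\alpha,\eps>0$, the set $\bigcap_{i}(\Omega_i-x_i-b_i)$ meets $\rho\B$ whenever
$0<\rho<\eps$, $k>1/\eps$, $x_i\in\Omega_i\cap(x^k+\eps\B)$ and
$b_i\in\alpha\rho\B$ $(i=1,\ldots,n)$.
\end{enumerate}
\end{definition}

The associated \emph{generalized separation} condition involves Fr\'echet normal
cones $N_{\Omega_i}$. With no sequence specified in advance, it reads:
\begin{itemize}
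\item[(GS)]
for every $\eps>0$, there are $x_i\in\Omega_i$ and $\nu_i\in N_{\Omega_i}(x_i)$
$(i=1,\ldots,n)$ such that
\[
\diam\{x_1,\ldots,x_n\}<\eps,\qquad
\Big\|\sum_{i=1}^n\nu_i\Big\|<\eps,\qquad \sum_{i=1}^n\|\nu_i\|=1.
\]
\end{itemize}
The following statement is immediate from \cite[Corollaries~3.4 and 3.10]{CK}.

\begin{theorem}[Sequential extremal principle]\label{SEP}
Let $\Omega_1,\ldots,\Omega_n$ be closed. If the collection is extremal at some
sequences, then {\rm(GS)} holds. The collection is transversal at every sequence
if and only if {\rm(GS)} fails.
\end{theorem}

Generalized separation at a point is exceptional. If $\Omega_1$ and $\Omega_2$
are closed and semialgebraic, then, for almost every $a$, the sets $\Omega_1$ and
$\Omega_2+a$ are transversal at all their common points; see Drusvyatskiy, Ioffe
and Lewis \cite{DIL}. The same is true of closed convex sets, since the boundary
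of $\Omega_1-\Omega_2$ has measure zero. Along sequences, translations are not
enough.

\begin{example}\label{E1}
Let $\Omega_1:=\{(x,y,z)\in\R^3\mid y,z\ge0,\ x^2\le yz\}$ and
$\Omega_2:=\{(x,y,z)\mid z\le0\}$. Let $a$ have third coordinate $c>0$.
At the common point $(\sqrt{ck},k,c)$, the sets $\Omega_1$ and $\Omega_2+a$ have
normals $(2\sqrt{c/k},-c/k,-1)$ and $(0,0,1)$. Thus, (GS) holds for an open set
of translations. This is the geometric form of the familiar fact that the convex
function $x^2/y$ has stationary sequences which are not minimizing;
cf.\ \cite{AC,LP}.
\end{example}

There are two possible remedies: to sharpen (GS), or to allow more
perturbations. We consider perturbations $x\mapsto Ax+a$ of all sets but one,
with $A$ in a linear space $\M$ of matrices containing the identity.
Let $\muc(m)$ and $\mus(m)$ be the least dimensions of $\M$ for which almost
every perturbed collection of closed convex, respectively, closed semialgebraic
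sets is transversal at every sequence.

These numbers are governed by a topological obstruction. A bilinear map
$T:\R^r\times\R^s\to\R^\ell$ is \emph{nonsingular} if $T(u,\eta)\ne0$ for all
nonzero $u$ and $\eta$, and $r\#s$ denotes the least $\ell$ for which such a map
exists. We prove that, for $m\ge3$,
\[
\muc(m)=m\#m,\qquad (m-2)\#m\le\mus(m)\le\min\{m\#m,\,2m-3\}.
\]
Hence, both numbers are $2m-O(\log m)$, and their first values are as follows:
\begin{equation}\label{table}
\begin{array}{c|ccccccc}
m&3&4&5&6&7&8&9\\\hline
\muc(m)&4&4&8&8&8&8&16\\
\mus(m)&3&4&7&8&8&8&15
\end{array}
\end{equation}
In the examples behind the lower bounds, extremality itself persists.
If $\dim\M<m\#m$, a half-space and a closed convex set stay sequentially extremal
for all invertible $A\in\M$ and all $a$. If $\dim\M<(m-2)\#m$, two closed convex
semialgebraic sets do so for a nonempty open set of $A$ and all $a$.
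The lower bounds therefore apply to \emph{every} necessary condition for
sequential extremality with finite radius. For convex sets, no such condition
fails generically for more spaces $\M$ than (GS) does.

Refined necessary conditions, and stability with respect to the choice of the
sequences, are studied by Cuong, Kruger and Thao \cite{CKT}. The Sard theorems at
infinity of Kurdyka, Orro and Simon \cite{KOS} and Ioffe \cite{Iof} concern
criticality conditions strengthened by a weight such as $\|x\|$.
Generic linear maps were used to control closedness of images of unbounded sets
by Borwein and Moors \cite{BM} for convex cones, and by Dinh, Jelonek and Pham
\cite{DJP} for semialgebraic sets. Our sufficient conditions are in the spirit of
these works. We know of no earlier bounds on the number of parameters in this
setting. The correspondence between spaces of matrices and bilinear maps is
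classical; it is used in a similar way to count measurements in phase
retrieval \cite{WX}.

Section~\ref{S2} constructs the persistently extremal pairs.
Section~\ref{S3} gives sufficient conditions for generic sequential
transversality. The two are combined in Section~\ref{S4} to estimate $\muc(m)$
and $\mus(m)$. Section~\ref{S5} lists the questions left open.

\subsubsection*{Preliminaries}

We write $\Sph$ for the unit sphere of $\R^m$, $I$ for the identity matrix, and
$d(x,\Omega)$ for the distance from a point to a set. The Fr\'echet normal cone
$N_\Omega(x)$ consists of the vectors $\nu$ with $\ang{\nu,x'-x}\le o(\|x'-x\|)$
as $\Omega\ni x'\to x$. For convex sets it is the usual normal cone.
The polar of a cone $K$ is $K^\circ$. We use freely the basic facts of convex
analysis \cite{Roc} and semialgebraic geometry \cite{BCR}, including quantifier
elimination, semialgebraic choice and stratification. In particular, a
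semialgebraic set has measure zero if and only if its interior is empty.

\paragraph*{Puiseux expansions.}
We need the following standard consequence of the Puiseux theorem with
parameters \cite{Paw}.

\begin{lemma}\label{Pui}
Let $P\subset\R^N$ be nonempty, open and semialgebraic, and let
$\varphi:P\times(t_0,+\infty)\to\R^l$ be semialgebraic. There are a closed ball
$P'\subset P$ of positive radius, numbers $j,q\in\N$, and a map $\Phi$, real
analytic near $P'\times\{0\}$, such that $\varphi(p,t)=t^j\Phi(p,t^{-1/q})$ on
$P'\times(t_1,+\infty)$ for some $t_1$.
\end{lemma}

The resulting expansion in powers of $t$ can be differentiated termwise by
$\partial_p$ and $t\partial_t$. Neither operation raises the exponents.

\paragraph*{Nonsingular bilinear maps.}
The number $r\#s$ is nondecreasing in each argument and is at least
$\max\{r,s\}$. Quaternion and octonion multiplication give $4\#4=4$ and $8\#8=8$.
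We use the following results; see also \cite[Chapter~12]{Sha}.

\begin{theorem}\label{Top}
\begin{enumerate}
\item
{\rm(Hopf--Stiefel \cite{Hop})}
If $r\#s\le\ell$, then $\binom{\ell}{i}$ is even whenever $\ell-s<i<r$.
\item
{\rm(Ginsburg \cite{Gin})}
If $r\#r\le\ell$ and $r<\ell$, then the projective space $\R P^{r-1}$ immerses in
$\R^{\ell-1}$.
\item
{\rm(Davis \cite{Dav})}
Let $l\in\N$ have $\alpha(l)$ ones in its binary expansion. Then
$\R P^{2(l+\alpha(l)-1)}$ does not immerse in $\R^{4l-2\alpha(l)}$.
\end{enumerate}
\end{theorem}

\section{Persistent sequential extremality}\label{S2}

This section contains the examples. From now on, $\M$ is a linear space of real
$m\times m$ matrices with $I\in\M$. Its invertible elements form an open subset
$\M^\times$ of full measure.

\begin{definition}[Sufficient spaces and annihilating pairs]\label{D2}
\begin{enumerate}
\item
$\M$ is \emph{sufficient} for a class of sets if, for every $n\ge2$ and all
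$\Omega_1,\ldots,\Omega_n$ in this class, the collection
\begin{equation}\label{Gam}
\Gamma_1:=\Omega_1,\qquad \Gamma_i:=A_i\Omega_i+a_i\quad(i=2,\ldots,n)
\end{equation}
is transversal at every sequence for Lebesgue almost all
$(A_i,a_i)_{i=2}^n\in(\M^\times\times\R^m)^{n-1}$.
\item
Nonzero vectors $u,\eta\in\R^m$ form an \emph{annihilating pair} $(u,\eta)$ of
$\M$ if $\ang{\eta,Au}=0$ for all $A\in\M$.
\end{enumerate}
\end{definition}

Thus, $\muc(m)$ and $\mus(m)$ are the least dimensions of spaces sufficient for
closed convex and for closed semialgebraic sets. Since $I\in\M$, the vectors in
an annihilating pair are orthogonal.

All our examples have the following property.

\begin{definition}[Extremality only at infinity]
A pair $\{\Gamma_1,\Gamma_2\}$ of closed convex sets is \emph{extremal only at
infinity} if $\Gamma_2\cap\Int\Gamma_1\ne\emptyset$ and there is a sequence
$\{x^k\}\subset\Gamma_1\cap\Gamma_2$ with $\|x^k\|\to+\infty$ such that the pair
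is extremal at $\{x^k\}$, $\{x^k\}$ with every finite radius.
\end{definition}

\begin{lemma}\label{L1}
Let $\Gamma_1,\Gamma_2$ be closed and convex, and
$\Gamma_2\cap\Int\Gamma_1\ne\emptyset$. Suppose that
$x^k\in\Gamma_1\cap\Gamma_2$, $\nu_i^k\in N_{\Gamma_i}(x^k)$ $(i=1,2)$,
$\|\nu_1^k\|=1$ and $\nu_1^k+\nu_2^k\to0$.
Then $\{\Gamma_1,\Gamma_2\}$ is extremal only at infinity.
\end{lemma}

\begin{proof}
At a cluster point of $\{x^k\}$, the sets would have opposite unit normals. This
is impossible because $\Gamma_2$ meets $\Int\Gamma_1$. Hence,
$\|x^k\|\to+\infty$.

Fix a finite $\rho>0$. Put $\eps_k:=\|\nu_1^k+\nu_2^k\|$ and
$b^k:=(\rho\eps_k+1/k)\nu_1^k$, so that $b^k\to0$.
If $h\in(\Gamma_1-x^k-b^k)\cap(\Gamma_2-x^k)\cap(\rho\B)$, then
$\ang{\nu_1^k,h+b^k}\le0$ and $\ang{\nu_2^k,h}\le0$. Adding these inequalities
gives $\rho\eps_k+1/k\le\rho\eps_k$. So the intersection is empty.
\end{proof}

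For general convex sets, one annihilating pair defeats all perturbations at once.

\begin{theorem}[Persistent extremality: convex sets]\label{T1}
Let $m\ge3$, and let $\M$ have an annihilating pair. There exist a closed
half-space $\Omega_1$ and a closed convex set $\Omega_2$ such that
$\{\Omega_1,A\Omega_2+a\}$ is extremal only at infinity for all $A\in\M^\times$
and $a\in\R^m$.
\end{theorem}

\begin{proof}
Let $(u,\eta)$ be an annihilating pair of unit vectors, and $Y:=u^\perp$.
Choose a sequence $\{\zeta_j\}$ dense in the unit sphere of $Y$, put
$R_j:=(j!)^2$, and define
\[
g(y):=\sum_{j=1}^\infty R_j\max\{\ang{\zeta_j,y}-R_j,\,0\}\qquad(y\in Y).
\]
The sum is locally finite, so $g$ is a finite convex function. Set
\[
\Omega_1:=\{x\mid\ang{\eta,x}\le0\},\qquad
\Omega_2:=\{y+tu\mid y\in Y,\ t\ge g(y)\}.
\]
We claim that, for any unit $\zeta\in Y$, $c\in\R$ and $\eps\in(0,1)$, there are
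$z\in\Omega_2$ and $\nu\in N_{\Omega_2}(z)$ with
\begin{equation}\label{claim}
\ang{\zeta,z}=c,\qquad\|\nu+\zeta\|<2\eps.
\end{equation}

Since $\dim Y\ge2$, the unit vectors $\zeta'\in Y$ with $\|\zeta'+\zeta\|<\eps$
and $\|\zeta'-\ang{\zeta',\zeta}\zeta\|>\eps/2$ form a nonempty open subset of the
sphere. It contains some $\zeta_j$ with $j>\max\{2/\eps,|c|\}$. Put
\[
w:=\zeta_j-\ang{\zeta_j,\zeta}\zeta,\qquad y:=c\zeta+2R_j\|w\|^{-2}w.
\]
Then $\|w\|>1/j$, and
\[
\ang{\zeta,y}=c,\qquad\ang{\zeta_j,y}\ge2R_j-|c|>R_j,\qquad
\|y\|\le(2j+1)R_j<R_{j+1}.
\]
Thus, the $j$th term of $g$ is positive at $y$, and all later terms vanish there.
So $g$ has at $y$ a subgradient $y^*=R_j\zeta_j+\sum_{i<j}\theta_iR_i\zeta_i$ with
$\theta_i\in\{0,1\}$. The vector $\nu:=(y^*-u)/R_j$ is normal to $\Omega_2$ at
$z:=y+g(y)u$, and $\|\nu-\zeta_j\|\le(jR_{j-1}+1)/R_j\le2/j<\eps$.
This proves \eqref{claim}.

Now let $A\in\M^\times$, $a\in\R^m$ and $\lambda:=\|A^T\eta\|$.
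As the pair $(u,\eta)$ is annihilating, $\zeta:=A^T\eta/\lambda$ belongs to $Y$.
Since $\ang{\zeta,\cdot}$ takes all real values on $\Omega_2$, the set
$A\Omega_2+a$ meets $\Int\Omega_1$.
By \eqref{claim} with $c:=-\ang{\eta,a}/\lambda$, there are $z^k\in\Omega_2$ and
$\nu^k\in N_{\Omega_2}(z^k)$ with $\ang{\zeta,z^k}=c$ and $\nu^k\to-\zeta$.
The point $x^k:=Az^k+a$ satisfies $\ang{\eta,x^k}=0$. At this point, $\eta$ is
normal to $\Omega_1$, and $\lambda(A^T)^{-1}\nu^k$ is normal to $A\Omega_2+a$.
The latter vectors tend to $-\eta$, and Lemma~\ref{L1} applies.
\end{proof}

The set $\Omega_2$ above changes shape on infinitely many scales. Semialgebraic
examples need a different mechanism. We obtain them from cones that touch
tangentially along a ray.

\begin{lemma}[Touching cones]\label{L2}
Let $K,K'$ be closed convex cones, and $v,e\in\R^m$. Suppose that
$K\cap K'=\R_+v$, $\ang{e,v}>0$, and there are $z^k\in K'\setminus\R_+v$ with
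\begin{equation}\label{touch}
z^k\to v,\qquad \frac{d(z^k,K)}{d(z^k,\R_+v)}\to0.
\end{equation}
Let $\Omega:=\{x\mid d(x,K)^2\le\ang{e,x}\}$.
Then $\{\Omega,K'+a\}$ is extremal only at infinity for every $a\in\R^m$.
\end{lemma}

\begin{proof}
The set $\Omega$ is closed and convex. Since $d(tv+a,K)\le\|a\|$ for $t\ge0$, we
have $tv+a\in\Int\Omega$ for large $t$. Put $C:=\Omega\cap(K'+a)$.
By \cite[Corollary~23.8.1]{Roc}, $N_C=N_\Omega+N_{K'+a}$ on $C$.

Fix $k$ so large that the projection $\bar z$ of $z:=z^k$ onto $K$ satisfies
$\ang{e,\bar z}\ge0$. Then $t\bar z\in\Omega$ for $t\ge0$, and so
\[
d(tz+a,\Omega)\le t\,d(z,K)+\|a\|.
\]
Let $x_t$ be the projection of $tz+a$ onto $C$. As $t\to+\infty$, the points
$x_t/t$ stay bounded, $(x_t-a)/t\in K'$, and
$d(x_t/t,K)^2\le\ang{e,x_t}/t^2\to0$. Their cluster points thus lie in $\R_+v$,
and
\[
\liminf_{t\to+\infty}t^{-1}d(tz+a,C)\ge d(z,\R_+v).
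\]
In view of \eqref{touch}, suitable points $w^k:=t_kz^k+a\in(K'+a)\setminus C$
satisfy
\begin{equation}\label{noEB}
d(w^k,\Omega)/d(w^k,C)\to0.
\end{equation}
Let $x^k$ be the projection of $w^k$ onto $C$. Write $w^k-x^k=\nu_1^k+\nu_2^k$
with $\nu_1^k\in N_\Omega(x^k)$ and $\nu_2^k\in N_{K'+a}(x^k)$. Then
\[
\|\nu_1^k+\nu_2^k\|\,d(w^k,C)=\ang{\nu_1^k+\nu_2^k,w^k-x^k}
\le\ang{\nu_1^k,w^k-x^k}\le\|\nu_1^k\|\,d(w^k,\Omega).
\]
Hence, $\nu_1^k\ne0$ and $\|\nu_1^k+\nu_2^k\|/\|\nu_1^k\|\to0$.
After scaling, Lemma~\ref{L1} applies.
\end{proof}

Tangency of two cones is normally destroyed by a linear perturbation.
The next theorem makes it stable under perturbations from $\M$, provided that the
algebraic cone
\[
\Sigma(\M):=\{u\in\R^m\mid \M u\ne\R^m\}
\]
is large enough. The nonzero elements of $\Sigma(\M)$ are the first components of
the annihilating pairs.

\begin{theorem}[Persistent extremality: semialgebraic sets]\label{T2}
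Let $\dim\Sigma(\M)\ge3$. Every nonempty open set $\mathcal O\subset\M^\times$
contains a nonempty open set $\mathcal U$ with the following property: there are
closed convex semialgebraic sets $\Omega_1,\Omega_2$ such that
$\{\Omega_1,A\Omega_2+a\}$ is extremal only at infinity for all $A\in\mathcal U$
and $a\in\R^m$.
\end{theorem}

\begin{proof}
It suffices to find $\mathcal U$, closed convex semialgebraic cones $K_1,K_2$ and
a vector $e$ such that, for each $A\in\mathcal U$, the assumptions of
Lemma~\ref{L2} hold with $K:=K_1$, $K':=AK_2$ and some $v$ depending on $A$.
One can then take $\Omega_1:=\{x\mid d(x,K_1)^2\le\ang{e,x}\}$ and
$\Omega_2:=K_2$.

\smallskip\noindent
\emph{Case 1. There are annihilating pairs $(u_0,\eta)$ and $(u_1,\eta)$ with
$u_0,u_1$ linearly independent.}
Take $A_0\in\mathcal O$ and vectors $\zeta_0,\zeta_1$ with
$\ang{\zeta_i,A_0u_j}=\delta_{ij}$. Then $\eta,\zeta_0,\zeta_1$ are linearly
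independent, so there is an $h$ orthogonal to $\zeta_0$ and $\zeta_1$ with
$\ang{\eta,h}=1$. Put $e:=\zeta_0$, $K_2:=\spn\{u_0,u_1\}$ and
\[
K_1:=\{x\mid\ang{\eta,x}\ge0,\ \ang{\zeta_0,x}\ge0,\
\ang{\zeta_1,x}^2\le\ang{\eta,x}\ang{\zeta_0,x}\}.
\]
For $A\in\M$ near $A_0$, the plane $AK_2$ lies in $\eta^\perp$ and has a basis
$v_0,v_1$ with $\ang{\zeta_i,v_j}=\delta_{ij}$. Thus, $K_1\cap AK_2=\R_+v_0$.
The points $z^k:=v_0+v_1/k$ satisfy \eqref{touch} with $v:=v_0$, because
$z^k+h/k^2\in K_1$.

\smallskip\noindent
\emph{Case 2. There are no such pairs.}
We have $\dim(\Sigma(\M)\cap\Sph)\ge2$. Semialgebraic choice and stratification
give smooth semialgebraic maps $\hat u,\hat\eta$ from a neighbourhood of
$0\in\R^2$ to $\Sph$ such that $\hat u$ is an immersion and
\begin{equation}\label{ident}
\ang{\hat\eta,A\hat u}\equiv0\quad\text{for all }A\in\M.
\end{equation}
The vectors $\hat u(0)$ and $\partial_1\hat u(0)$ are linearly independent.
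As Case~1 is excluded, the linear functional
$A\mapsto\ang{\hat\eta(0),A\partial_1\hat u(0)}$ on $\M$ is not zero.
Choose $A_0\in\mathcal O$ at which it does not vanish. After a linear change of
coordinates in $\R^2$, we have, at the origin,
\begin{equation}\label{coord}
\ang{\hat\eta,A_0\partial_1\hat u}=0,\qquad
\ang{\hat\eta,A_0\partial_2\hat u}=1,\qquad
\ang{\partial_2\hat\eta,A_0\hat u}=-1,
\end{equation}
where the last equality follows by differentiating \eqref{ident}.

We restrict both maps to a sharply curved parabola. For $\kappa>0$, put
\[
u(s):=\hat u(s,\kappa s^2),\qquad\eta(s):=\hat\eta(s,\kappa s^2),\qquad
F^A(s,\sigma):=\ang{\eta(s),Au(\sigma)}.
\]
Subscripts of $F^A$ denote partial derivatives. By \eqref{coord},
\[
F^{A_0}_\sigma(0,0)=0,\qquad F^{A_0}_{\sigma\sigma}(0,0)=c_1+2\kappa,\qquad
F^{A_0}_{ss}(0,0)=c_2-2\kappa,
\]
with $c_1,c_2$ independent of $\kappa$. Fix $\kappa>\max\{|c_1|,|c_2|\}$, and put
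$e:=A_0u(0)$. There are an interval $J=[-\delta,\delta]$ and an open
neighbourhood $\mathcal U\subset\mathcal O$ of $A_0$ such that, for all
$A\in\mathcal U$ and $s,\sigma\in J$,
\begin{equation}\label{saddle}
\begin{gathered}
F^A_{ss}(s,\sigma)<0<F^A_{\sigma\sigma}(s,\sigma),\\
\ang{u(s),u(0)}\ge\tfrac12,\qquad\ang{\eta(s),\eta(0)}\ge\tfrac12,\qquad
\ang{e,Au(s)}>0.
\end{gathered}
\end{equation}

By \eqref{ident}, $F^A$ vanishes on the diagonal for \emph{every} $A\in\M$.
Therefore, on the diagonal,
\[
F^A_s+F^A_\sigma=0,\qquad
\frac{d}{ds}F^A_\sigma(s,s)=\tfrac12\big(F^A_{\sigma\sigma}-F^A_{ss}\big).
\]
In particular, $s\mapsto F^{A_0}_\sigma(s,s)$ changes sign at $0$.
After shrinking $\mathcal U$, each $A\in\mathcal U$ admits an
$s_A\in(-\delta,\delta)$ such that $F^A$, $F^A_s$ and $F^A_\sigma$ all vanish at
$(s_A,s_A)$. By \eqref{saddle},
\begin{equation}\label{signs}
F^A(s,s_A)<0<F^A(s_A,\sigma)\quad\text{for all }s,\sigma\in J\setminus\{s_A\}.
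\end{equation}

Let $K_1:=\{x\mid\ang{\eta(s),x}\le0\text{ for all }s\in J\}$, and let $K_2$ be
the convex cone generated by $u(J)$. Neither cone depends on $A$.
Both are semialgebraic, the second one by Carath\'eodory's theorem. The cone
$K_2$ is closed because the convex hull of $u(J)$ is compact and misses the
origin.

Fix $A\in\mathcal U$, and put $v:=Au(s_A)$. The first inequality in \eqref{signs}
gives $v\in K_1$. The second one shows that $\ang{\eta(s_A),\cdot}$ is positive
on $AK_2\setminus\R_+v$. Thus, $K_1\cap AK_2=\R_+v$.
By Taylor's formula and \eqref{saddle}, there are positive $c,L,L'$ such that,
for all $s,\sigma\in J$,
\[
F^A(s,\sigma)\le-c(s-s_A)^2+L|s-s_A|\,|\sigma-s_A|+L(\sigma-s_A)^2
\le L'(\sigma-s_A)^2.
\]
Hence, $Au(\sigma)-2L'(\sigma-s_A)^2\eta(0)\in K_1$, and
$d(Au(\sigma),K_1)\le2L'(\sigma-s_A)^2$.
On the other hand, $Au'(s_A)$ and $v$ are linearly independent. So
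$d(Au(\sigma),\R_+v)$ is at least a positive multiple of $|\sigma-s_A|$ for
$\sigma$ near $s_A$. The points $z^k:=Au(s_A+1/k)$, with $k$ large, satisfy
\eqref{touch}.
\end{proof}

\section{Generic sequential transversality}\label{S3}

We now prove sufficient conditions that show how accurate the examples are.
The first one is the converse of Theorem~\ref{T1}.

\begin{theorem}[Generic transversality: convex sets]\label{T3}
If $\M$ has no annihilating pairs, then it is sufficient for closed convex sets.
\end{theorem}

\begin{proof}
Let $\Omega_1,\ldots,\Omega_n$ be closed and convex. By Theorem~\ref{SEP}, we
have to show that the sets \eqref{Gam} satisfy (GS) only for a null set of
parameters. If (GS) holds, there are $x_i^k\in\Gamma_i$ with $x_i^k-x_1^k\to0$,
and normals at these points converging to vectors $\eta_i$ with $\sum_i\eta_i=0$
and $\sum_i\|\eta_i\|=1$. We may assume that $\{x_1^k\}$ converges or tends to
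infinity. We place the parameters in a null set in each case. The exceptional
sets below are projections of closed sets, hence $\sigma$-compact, so Fubini's
theorem is applicable.

\smallskip\noindent
\emph{Case 1. $x_1^k\to x$.}
Then $x\in\bigcap_i\Gamma_i$ and $\eta_i\in N_{\Gamma_i}(x)$. With the matrices
fixed, let $\mathcal A$ be the convex set of those $(a_2',\ldots,a_n')$ for which
the perturbed sets have a common point. If $x'$ is such a point, then
$\ang{\eta_1,x'-x}\le0$ and $\ang{\eta_i,x'-a_i'+a_i-x}\le0$ for $i\ge2$.
Summing gives $\sum_{i\ge2}\ang{\eta_i,a_i'-a_i}\ge0$. As
$(\eta_2,\ldots,\eta_n)\ne0$, the point $(a_2,\ldots,a_n)$ lies on the boundary
of $\mathcal A$, which is a null set.

\smallskip\noindent
\emph{Case 2. $\|x_1^k\|\to+\infty$.}
A cluster point $v$ of $x_1^k/\|x_1^k\|$ belongs to the recession cone of each
$\Gamma_i$, and $\eta_i$ belongs to the polar of that cone. Some $\eta_i$ with
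$i\ge2$ is nonzero; by symmetry, it is enough to treat $i=n$.
Let $K$ be the intersection of the recession cones of
$\Gamma_1,\ldots,\Gamma_{n-1}$, let $K'$ be the recession cone of $\Omega_n$, and
write $A:=A_n$. Normalizing $A^{-1}v$ and $-\eta_n$, we get $u,\eta\in\Sph$ with
\begin{equation}\label{rec}
u\in K',\qquad Au\in K,\qquad\eta\in K^\circ,\qquad
\ang{\eta,Ay}\ge0\ \text{ for all }y\in K'.
\end{equation}
It remains to check that, for fixed $K$ and $K'$, this is possible only for a
null set of $A\in\M$.

As there are no annihilating pairs, $\Sph\times\Sph$ is covered by finitely many
products $U\times E$ of compact sets, each admitting a $B\in\M$ with
$\ang{\eta,Bu}>0$ on $U\times E$. Fix one of them. The matrices $A\in\M$
satisfying \eqref{rec} with some $(u,\eta)\in U\times E$ form a closed set.
Suppose that it contains both $A$ and $A'=A+sB$, $s>0$, with corresponding pairs
$(u,\eta)$ and $(u',\eta')$. Then
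\[
0<s\ang{\eta,Bu'}=\ang{\eta,A'u'}-\ang{\eta,Au'}\le0,
\]
a contradiction. So this set meets each line parallel to $B$ at most once, and
has measure zero.
\end{proof}

For semialgebraic sets, some annihilating pairs can be tolerated. The proof
differentiates a family of arcs with respect to the parameters, a standard device
in Sard-type theorems. Here two orders of the expansion have to be examined.

\begin{theorem}[Generic transversality: semialgebraic sets]\label{T4}
Let $m\ge2$. Suppose that there is a two-dimensional subspace $\Pi\subset\R^m$
such that $u,\eta\in\Pi$ for every annihilating pair $(u,\eta)$ of $\M$.
Then $\M$ is sufficient for closed semialgebraic sets.
In particular, this is so if $\M$ has no annihilating pairs.
\end{theorem}

\begin{proof}
Let $\Omega_1,\ldots,\Omega_n$ be closed and semialgebraic. The parameters $p$
for which the sets \eqref{Gam} satisfy (GS) form a semialgebraic set.
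Suppose that it contains an open ball $P$. Applying semialgebraic choice to (GS)
with $\eps=1/t$, we obtain semialgebraic maps $x_i(p,t)\in\Gamma_i$ and
$\nu_i(p,t)\in N_{\Gamma_i}(x_i(p,t))$. We replace $P$ by a smaller ball whenever
necessary, and all limits are taken as $t\to+\infty$.

By Lemma~\ref{Pui}, these maps have Puiseux expansions. The differences $x_i-x_j$
contain only negative powers of $t$. Moreover, $\nu_i(p,t)\to\eta_i(p)$, where
the $\eta_i$ are analytic, $\sum_i\eta_i=0$ and $\sum_i\|\eta_i\|=1$.
After renumbering the perturbed sets, we may assume that $\eta:=\eta_n$ has no
zeros in $P$. Freeze all parameters except $(A,a):=(A_n,a_n)$. From now on,
$p=(A,a)$ ranges over an open ball $P\subset\M^\times\times\R^m$. Write
\[
x:=x_n=Ay+a,\qquad y=y(p,t)\in\Omega_n.
\]

For $(B,b,c)\in\M\times\R^m\times\R$, let $D=D_{B,b,c}$ be the derivative at
$(A,a,t)$ in the direction $(B,b,ct)$. A Fr\'echet normal to a set is orthogonal
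to the velocity of any smooth curve passing through its base point within the
set. Since $A^T\nu_n\in N_{\Omega_n}(y)$, and $\Gamma_1,\ldots,\Gamma_{n-1}$ are
now fixed,
\[
\ang{\nu_n,A\,Dy}=0,\qquad\ang{\nu_i,Dx_i}=0\quad(i<n).
\]
Also, $D(x_i-x)\to0$ and $\eta=-\sum_{i<n}\eta_i$. Hence, for every $\beta\ge0$,
\begin{equation}\label{key}
\big\langle\eta,A\lim t^{-\beta}Dy\big\rangle=0,\qquad
\big\langle\eta,\lim t^{-\beta}Dx\big\rangle=0,
\end{equation}
each equality being valid whenever the limit in it exists.

\smallskip\noindent
\emph{Step 1. There is no $p\in P$ at which $D_{0,b,0}\,y$ has a finite limit for
all $b$.}
Indeed, $D_{0,b,0}\,x=A\,D_{0,b,0}\,y+b$. At such a $p$, \eqref{key} with
$\beta=0$ would give $\ang{\eta,b}=0$ for all $b$.

In particular, the expansion of $y$ contains a positive power of $t$. Let
$t^\gamma u(p)$ be its leading term, where $\gamma>0$ and $u$ has no zeros in
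$P$.

\smallskip\noindent
\emph{Step 2. The pair $(u,\eta)$ is annihilating, and the lines $\R u$ and
$\R\eta$ do not depend on $p$.}
We have $t^{-\gamma}Dy\to Du+c\gamma u$ and
$t^{-\gamma}Dx\to A(Du+c\gamma u)+Bu$. By \eqref{key},
\begin{equation}\label{first}
\ang{\eta,Bu}=0\quad\text{for all }B\in\M,\qquad
\ang{\eta,Au}=0,\qquad\ang{\eta,A\,Du}=0\quad\text{for all }D.
\end{equation}
So $(u,\eta)$ is annihilating, and $u,\eta$ form an orthogonal basis of $\Pi$.

Suppose that the line $\R u(p)$ is not constant. Then it takes infinitely many
positions. Let $Q$ be the orthogonal projection onto $\Pi$. For each $B\in\M$,
all these lines are invariant under $QB|_\Pi$. Hence, $QB|_\Pi$ is multiplication
by a number $\lambda(B)$, where $\lambda$ is linear and $\lambda(I)=1$.
On a nonempty open subset of $P$, some derivative $Du\in\Pi$ is not parallel to
$u$, that is, $\ang{\eta,Du}\ne0$. The last equality in \eqref{first} gives
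$\lambda(A)=0$ on this subset, which is impossible for a nonzero linear
functional. Thus, $u(p)\in\R u_0$ and $\eta(p)\in\R\eta_0$ for a fixed
orthonormal basis $u_0,\eta_0$ of $\Pi$.

\smallskip\noindent
\emph{Step 3. The next term of the expansion.}
Choose the sign of $u_0$ so that $\ang{u_0,u(p)}>0$. For large $t$, uniformly on
a smaller ball, the function $t\mapsto\ang{u_0,y(p,t)}$ increases strictly to
$+\infty$. Its inverse is semialgebraic. Taking $\ang{u_0,y}$ as the new
variable $t$ and applying Lemma~\ref{Pui} again, we may assume that
\[
y=tu_0+z(p,t),\qquad z\perp u_0,\qquad z/t\to0.
\]
The derivations of \eqref{key} and of Step~1 apply in the new variable.
By Step~1, the expansion of $z$ contains a positive power of $t$. Let
$t^\beta w(p)$ be its leading term, where $0<\beta<1$, $w\perp u_0$, and $w$ has
no zeros in $P$. The first equality in \eqref{key} gives
\begin{equation}\label{second}
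\ang{\eta_0,A\,D_{B,0,0}\,w}=0\quad\text{for all }B\in\M.
\end{equation}
The derivative $D_{A,0,-1}$ annihilates the term $tAu_0$ of $x$. Therefore,
\[
t^{-\beta}D_{A,0,-1}\,x\to(1-\beta)Aw+A\,D_{A,0,0}\,w.
\]
By \eqref{second} and the second equality in \eqref{key},
$\ang{\eta_0,Aw(p)}=0$ throughout $P$. Differentiating this identity in a
direction $B$ and using \eqref{second} once more, we get $\ang{\eta_0,Bw}=0$ for
all $B\in\M$. Thus, $(w,\eta_0)$ is an annihilating pair, so $w\in\Pi$ and
$w\perp\eta_0$. Together with $w\perp u_0$, this forces $w=0$, a contradiction.

Hence, (GS) holds only for a null set of parameters, and Theorem~\ref{SEP}
completes the proof.
\end{proof}

\begin{remark}
Generic rigid motions also make closed semialgebraic sets transversal at every
sequence. Run the above proof with the matrices in $SO(m)$, using the tangent
directions $B=SA$ with $S$ skew-symmetric. The first equality in \eqref{first}
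makes $\eta$ parallel to $Au$, and the second one makes it orthogonal to $Au$.
This is already a contradiction. The next section shows that far fewer than
$\dim SO(m)$ parameters suffice when $m$ is large.
\end{remark}

\section{The number of perturbation parameters}\label{S4}

To count parameters, we associate with $\M$ the bilinear map
\[
T_\M:\R^m\times\R^m\to\M^*,\qquad T_\M(u,\eta)(A):=\ang{\eta,Au}.
\]
Its zeros with $u,\eta\ne0$ are the annihilating pairs.

\begin{lemma}\label{L3}
Let $m\ge3$.
\begin{enumerate}
\item
The least dimension of a space $\M\ni I$ without annihilating pairs is $m\#m$.
\item
If $\dim\M<(m-2)\#m$, then $\dim\Sigma(\M)\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If there are no annihilating pairs, then $T_\M$ is nonsingular, and
$\dim\M\ge m\#m$.
Conversely, the matrices of the components of a nonsingular map into $\R^{m\#m}$
span a space $\M_0$ of dimension at most $m\#m$ without annihilating pairs.
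Let $A\in\M_0$ have the largest rank $r$. If $r<m$, take nonzero $u\in\ker A$ and
$\eta\in\ker A^T$, and a $B\in\M_0$ with $\ang{\eta,Bu}\ne0$. In suitable bases
of the domain and the target, $A+sB$ has a minor of order $r+1$ equal to
$s\ang{\eta,Bu}+O(s^2)$. This contradicts the maximality of $r$.
So $A$ is invertible. The space $\M_0A^{-1}$ contains $I$ and has no annihilating
pairs.

(ii) Suppose that $\dim\Sigma(\M)\le2$. The pairs $(c_1,c_2)\in\R^m\times\R^m$
with both components orthogonal to some $u\in\Sigma(\M)\cap\Sph$ form a
semialgebraic set of dimension at most $1+2(m-1)<2m$. Hence, some subspace $U$ of
dimension $m-2$ meets $\Sigma(\M)$ only at the origin. The restriction of $T_\M$
to $U\times\R^m$ is nonsingular, and so $\dim\M\ge(m-2)\#m$.
\end{proof}

The next example is a skew-symmetric variant of the classical construction of
nonsingular maps by multiplication of polynomials.

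\begin{example}[Explicit sufficient spaces]\label{E2}
For $l=3,\ldots,2m-1$, define a skew-symmetric matrix $S_l$ by
\[
\ang{v,S_lw}=\sum_{i<j,\ i+j=l}(v_iw_j-v_jw_i).
\]
Let $u,\eta$ be nonzero and orthogonal. Then $\ang{\eta,S_lu}=0$ if and only if
the form $\ang{\cdot,S_l\,\cdot}$ vanishes on the plane $\spn\{u,\eta\}$.
This plane has a basis $v,w$ whose last nonzero coordinates are in positions
$i<j$, and then $\ang{v,S_{i+j}w}=v_iw_j\ne0$. Consequently:
\begin{enumerate}
\item
the space $\spn\{I,S_3,\ldots,S_{2m-1}\}$, of dimension $2m-2$, has no
annihilating pairs;
\item
for any annihilating pair of the space $\spn\{I,S_4,\ldots,S_{2m-1}\}$, of
dimension $2m-3$, we have $i+j=3$. So both vectors lie in the plane spanned by
the first two coordinate vectors.
\end{enumerate}
\end{example}

We can now state the main results.

\begin{theorem}[Number of parameters: convex sets]\label{T5}
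Let $m\ge3$. For a linear space $\M\ni I$, the following are equivalent:
\begin{enumerate}
\item
$\M$ has no annihilating pairs;
\item
$\M$ is sufficient for closed convex sets;
\item
for any closed convex $\Omega_1,\Omega_2$, there is at least one
$(A,a)\in\M^\times\times\R^m$ such that $\{\Omega_1,A\Omega_2+a\}$ is not
extremal at any sequences.
\end{enumerate}
Consequently, $\muc(m)=m\#m$.
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii), (ii)$\Rightarrow$(iii) and
(iii)$\Rightarrow$(i) follow from Theorems~\ref{T3}, \ref{SEP} and \ref{T1},
respectively. The formula follows from Lemma~\ref{L3}\,(i).
\end{proof}

\begin{theorem}[Number of parameters: semialgebraic sets]\label{T6}
Let $m\ge3$. Then
\[
(m-2)\#m\le\mus(m)\le\min\{m\#m,\,2m-3\}.
\]
Moreover, if $\dim\M<(m-2)\#m$, then every neighbourhood of $I$ in $\M$ contains
a nonempty open set $\mathcal U$ for which there are closed convex semialgebraic
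sets $\Omega_1,\Omega_2$ with $\{\Omega_1,A\Omega_2+a\}$ extremal only at
infinity for all $A\in\mathcal U$ and $a\in\R^m$.
\end{theorem}

\begin{proof}
The second assertion follows from Lemma~\ref{L3}\,(ii) and Theorem~\ref{T2}.
By Theorem~\ref{SEP}, it implies the lower bound. For the upper bound, apply
Theorem~\ref{T4} to the spaces in Lemma~\ref{L3}\,(i) and
Example~\ref{E2}\,(ii).
\end{proof}

\begin{corollary}[Exact values and asymptotics]\label{C1}
\begin{enumerate}
\item
If $m=2^j+1$ with $j\in\N$, then $\muc(m)=2m-2$ and $\mus(m)=2m-3$.
\item
For $3\le m\le9$, the values of $\muc(m)$ and $\mus(m)$ are given by
\eqref{table}.
\item
For all $m\ge3$, we have $2m-5-6\log_2m<\mus(m)\le\muc(m)\le2m-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{T5} and \ref{T6} and Example~\ref{E2} give
$\mus(m)\le\muc(m)\le2m-2$ and $\mus(m)\le2m-3$.

(i) By Lucas' theorem, the numbers
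\[
\binom{2m-3}{m-1}=\binom{2^{j+1}-1}{2^j},\qquad
\binom{2m-4}{m-3}=\binom{2^{j+1}-2}{2^j-2}
\]
are odd. By Theorem~\ref{Top}\,(i), $m\#m>2m-3$ and $(m-2)\#m>2m-4$.

(ii) The cases $m=3,5,9$ are covered by (i). For $m=4$, use
$4\le2\#4\le4\#4=4$. Since $\binom72$ is odd, $4\#6\ge8$. So
$8\le(m-2)\#m\le m\#m\le8$ for $m=6,7,8$.

(iii) Put $\ell:=(m-2)\#m$ and $l:=\lfloor(m-1)/2-\log_2m\rfloor$.
If $l<1$, the claimed lower bound is negative. Let $l\ge1$. Then
$\alpha(l)\le\log_2m$, and $2(l+\alpha(l)-1)\le m-3$. Since $\ell\ge m$ and
$\ell\ge(m-2)\#(m-2)$, the space $\R P^{m-3}$ immerses in $\R^{\ell-1}$ by
Theorem~\ref{Top}\,(ii). By Theorem~\ref{Top}\,(iii),
\[
\ell-1>4l-2\alpha(l)>2m-6-6\log_2m.
\]
It remains to recall that $\mus(m)\ge\ell$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
Let (C) be any condition that is necessary for sequential extremality of closed
convex sets with finite radius, and let $m\ge3$. Suppose that, for every pair of
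such sets, some perturbation from $\M^\times\times\R^m$ violates (C) at all
sequences. By Theorem~\ref{T5}, almost every perturbation of every collection of
closed convex sets then violates (GS). In this sense, the sequential extremal
principle cannot be improved for convex sets.
\item
For convex sets, sequential extremality with one finite radius implies it with
all finite radii \cite[Proposition~2.7]{CK}. A pair that is extremal only at
infinity is never extremal with $\rho=+\infty$, because small translations do not
make it disjoint. Theorems~\ref{T1} and \ref{T2} show that this gap survives
perturbations with $2m-O(\log m)$ linear parameters.
\item
The lower bounds extend to perturbations $x\mapsto x+Bx+a$ with $B$ in an
arbitrary linear space $\mathcal L$, at the cost of one dimension.
Take $\M:=\R I+\mathcal L$, and note that $\Omega_2$ in the proof of
Theorem~\ref{T2} is a cone, so $A\Omega_2$ is unchanged when $A$ is multiplied by
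a positive number.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{S5}

For closed convex or semialgebraic sets, a generic translation removes
extremality at points. In $\R^m$ with $m\ge3$, removing extremality at sequences
by a linear space of matrices, with one set kept fixed, takes $2m-O(\log m)$
further parameters. For convex sets the number is exactly $m\#m$.
For semialgebraic sets it lies between $(m-2)\#m$ and $\min\{m\#m,2m-3\}$, and it
is strictly smaller than the convex one in infinitely many dimensions.

The following problems are not settled here:
\begin{itemize}
\item
the value of $\mus(m)$ for every $m$ (the numbers $r\#s$ are themselves not known
in general);
\item
a criterion for a given space $\M$ to be sufficient for semialgebraic sets;
\item
the number of parameters needed when the matrices range over a curved manifold,
or when all the sets are perturbed.
\end{itemize}

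\end{document}
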